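# Semidefinite Representability and Computational Complexity of the Clarke Generalized Jacobian of the Semidefinite Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malick and Sendov expressed the Clarke generalized Jacobian of the projection onto the cone of real positive semidefinite matrices as the convex hull of finitely many orbits. We prove that this set has a semidefinite lift if, and only if, the matrix at which it is taken has nullity at most two. At the zero matrix, with the order part of the input, membership in it is NP-hard under Turing reductions. This remains true for the image of a single direction $H$, whose extreme points are the symmetric matrices $A$ with $A(H-A)$ nilpotent. Every nonempty compact convex semialgebraic set is a linear image of a face of the generalized Jacobian at a zero matrix of some order. Finally, there is a fixed order in which the images of single directions have no semidefinite lifts of uniformly bounded size.

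**Keywords:** Positive semidefinite matrices, projection, Clarke generalized Jacobian, spectrahedral shadow, sums of squares, Clarke stationarity, NP-hardness.

**Mathematics Subject Classification (2020):** primary: 49J52, 90C22, secondary: 14P10, 68Q17.

## 1 Introduction

### 1.1 Motivations

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathrm P$ be the projection onto the positive semidefinite cone $S^n_+$. Its Clarke generalized Jacobian $\partial_C\mathrm P(X)$ enters Newton methods, inverse function theorems and optimality conditions for semidefinite problems. Malick and Sendov [14] determined generators of this compact convex set, and showed that the convex hull in their formula cannot in general be exchanged with the action of the orthogonal group.

Generators suffice when one element is wanted, as in a Newton step. To check a stationarity condition, or to optimize over the set, one needs to describe the convex hull itself. For the nonnegative orthant the corresponding set is a cube. For the semidefinite cone three questions arise:

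(i) For which $X$ can $\partial_C\mathrm P(X)$ be described by linear matrix inequalities, auxiliary variables being allowed?

(ii) Optimality conditions use only the image $\partial_C\mathrm P(X)[H]$ of one direction $H$. What is this set, and can membership in it be tested efficiently?

(iii) How complicated can these convex sets be?

Theorem 2.4 answers (i): such a description exists exactly when $\dim\ker X\le2$. It therefore fails already at the $3\times3$ zero matrix. Theorems 3.2 and 3.5 answer (ii). One consequence concerns the function

$$X\mapsto\langle A,\mathrm P(-X)\rangle+\langle B,\mathrm P(X)\rangle .$$

The origin minimizes it if, and only if, $A$ and $B$ are positive semidefinite, yet deciding whether the origin is Clarke stationary is NP-hard. Theorems 4.2 and 4.3 answer (iii).

The limiting Jacobians of $\mathrm P$ were studied in [15], and formulae for symmetric cones and for spectral operators are given in [13] and [7]. Applications such as [18] and [8] use the inequality $\langle A,H-A\rangle\ge0$, valid for $A\in\partial_C\mathrm P(X)[H]$, in place of an exact description on the kernel of $X$. We know of no earlier result on the lifts or the complexity of the exact sets. Hardness of stationarity testing is known for general piecewise affine functions [19].

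The first convex semialgebraic sets without semidefinite lifts are due to Scheiderer [17]; see also [9, 2]. We use his idea that a lift forces local sums of squares representations. For nullity at least four, the negative answer to (i) can be deduced from his results by passing to a face (Remark 2.5). Nullity three needs a new construction.

### 1.2 Basic notation

We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{\rm op}$ for the spectral norm, and $A^{ij}$ for the entries of a matrix. The nullity of $X$ is $n_X$. Self-adjoint operators on $S^n$ carry the inner product $\langle Q,V\rangle=\mathrm{Tr}(QV)$, and $\mathrm{Id}$ is the identity operator. The trace of a matrix is written $\mathrm{tr}$. The operator $A\otimes B$ sends $H$ to $\langle B,H\rangle A$.

### 1.3 The formula of Malick and Sendov

A *pattern* is a symmetric matrix with entries in $\{0,1\}$ whose rows are nonincreasing. For a pattern $D$ of order $n$ and $U\in O(n)$, put

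$$V_{U,D}[H]=U\big(D\circ(U^\top HU)\big)U^\top ,$$

where $\circ$ is the Hadamard product. If $u_1,\dots,u_n$ are the columns of $U$, this is the orthogonal projector onto the span of the matrices $u_iu_j^\top+u_ju_i^\top$ with $D^{ij}=1$. Let $\mathcal E_n$ be the compact set of all these projectors, and define

$$\mathcal J_n=\mathrm{conv}\,\mathcal E_n,\qquad \mathcal J_n[H]=\{V[H]\mid V\in\mathcal J_n\}.$$

**Theorem 1.1 (Malick and Sendov)** *We have $\partial_C\mathrm P(0)=\mathcal J_n$. More generally, let the columns of $U_0$ be an orthonormal basis of $\ker X$. There is a linear operator $L_X$ such that $\partial_C\mathrm P(X)$ consists of the operators*

$$H\mapsto L_X[H]+U_0\,V[U_0^\top HU_0]\,U_0^\top,\qquad V\in\mathcal J_{n_X}.$$

This is [14, Theorem 3.7], combined with Lemmas 4.1 and 4.2 of that paper. In particular, $\partial_C\mathrm P(X)$ is affinely isomorphic to $\mathcal J_{n_X}$, so we work at $X=0$.

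**Lemma 1.2** *Among self-adjoint operators, $\mathcal J_n$ contains the ball of radius $1/(4n^2)$ about $\frac12\mathrm{Id}$. The set $\mathcal J_n[H]$ contains the ball of radius $\|H\|/(8n^2)$ about $\frac12H$.*

**Proof.** Complementing a pattern and reversing the order of the indices gives a pattern. Hence $\mathcal J_n$ is symmetric about $\frac12\mathrm{Id}$. For a self-adjoint $Q$, put $q(A)=\langle A,Q[A]\rangle$ and $\beta=\max_{V\in\mathcal J_n}\langle Q,V-\frac12\mathrm{Id}\rangle$. Then $|\langle Q,V-V'\rangle|\le2\beta$ for $V,V'\in\mathcal J_n$.

Compare the three patterns whose ones, on and above the diagonal, occupy the positions $\emptyset$, $\{11\}$ and $\{11,12\}$. The first two give $|q(uu^\top)|\le2\beta$ for unit $u$. For orthonormal $u,v$, the last two, in a basis beginning with $(u\pm v)/\sqrt2$, give $|q(uu^\top-vv^\top)|\le4\beta$. Thus $|\langle uu^\top,Q[vv^\top]\rangle|\le4\beta$. A spectral decomposition of $A$ now gives $|q(A)|\le4n\beta\|A\|^2$, so that $\|Q\|\le4n^2\beta$. This is the first claim. For the second, take $Q=\frac12(H\otimes K+K\otimes H)$, whose norm is at least $\frac12\|H\|\|K\|$. ∎

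### 1.4 Semidefinite lifts

A set has a *semidefinite lift of size $d$* if it is an affine image of $\mathcal L\cap S^d_+$ for some affine subspace $\mathcal L$ of $S^d$. Sets with a lift are also called spectrahedral shadows. Affine images, affine sections and faces of such a set have lifts of the same size.

We need three lemmas. The first is the factorization theorem of [10], in the semialgebraic form used in [17, 9]. Facts about semialgebraic sets and functions can be found in [1].

**Lemma 1.3** *Let $C\neq\emptyset$ have a lift of size $d$. There is a semialgebraic map $Z:C\to S^{d+1}_+$ such that every affine function $\ell$ that is nonnegative on $C$ satisfies $\ell(x)=\langle G_\ell,Z(x)\rangle$ on $C$, for some $G_\ell\in S^{d+1}_+$.*

**Proof.** Write $C=\pi(\mathcal L\cap S^d_+)$. After passing to a face of $S^d_+$, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality gives $\ell(\pi(Y))=\langle G,Y\rangle+b$ on $\mathcal L$, with $G\succeq0$ and $b\ge0$. Choose semialgebraically $Y(x)\in\mathcal L\cap S_+^d$ above each $x\in C$. Take $Z(x)=Y(x)\oplus1$ and $G_\ell=G\oplus b$, padded with zeros if necessary. ∎

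**Lemma 1.4** *Let $\mathcal U$ be a finite-dimensional space of real analytic germs at $0\in\mathbb R^3$, and let each $F_\varepsilon$ be a sum of squares of elements of $\mathcal U$. If $\varepsilon^{-4}F_\varepsilon(\varepsilon\xi)$ converges locally uniformly to a polynomial $p(\xi)$ as $\varepsilon\downarrow0$, then $p$ is a sum of squares of polynomials.*

**Proof.** Filter $\mathcal U$ by the order of vanishing at $0$. This gives a basis $b_1,\dots,b_m$ whose homogeneous parts of lowest degree, $\bar b_1,\dots,\bar b_m$, are linearly independent. The functions $b_i^\varepsilon(\xi)=\varepsilon^{-\deg\bar b_i}b_i(\varepsilon\xi)$ converge to $\bar b_i$ uniformly on the unit ball. Write

$$\varepsilon^{-4}F_\varepsilon(\varepsilon\xi)=b^\varepsilon(\xi)^\top G_\varepsilon\, b^\varepsilon(\xi),\qquad G_\varepsilon\succeq0,$$

and integrate over that ball. The matrices $\int b^\varepsilon(b^\varepsilon)^\top$ have a positive definite limit, so $G_\varepsilon$ stays bounded. Any cluster point $G$ satisfies $G\succeq0$ and $p=\bar b^\top G\bar b$. ∎

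The last lemma rests on the rescaling of factorizations introduced in [3].

**Lemma 1.5** *Let $C\ne\emptyset$ be compact and convex, and fix $d$. Suppose that for every $\eta>0$ some set with a lift of size $d$ contains $C$ and lies within distance $\eta$ of $C$. Then $C$ has a semidefinite lift.*

**Proof.** Let $\ell$ range over the functions $x\mapsto\max_C\langle a,\cdot\rangle-\langle a,x\rangle$ with $\|a\|=1$. For $\eta\le1$, Lemma 1.3 gives positive semidefinite matrices of order at most $d+1$ with

$$\ell(x)+\eta=\langle G_\ell,Z_x\rangle\qquad\text{for all }\ell\text{ and all }x\in C .$$

Choose such a factorization of least order. Then neither family has a common kernel, so each has a positive definite convex combination. It follows that the $Z_x$ are bounded, and that the determinant attains a positive maximum on their closed convex hull. Apply mutually dual congruences to the two families so that the maximizer is $I$. First-order optimality gives $\mathrm{tr}\,Z_x\le d+1$, and $\mathrm{tr}\,G_\ell=\langle G_\ell,I\rangle\le\mathrm{diam}\,C+1$.

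Pad the matrices to order $d+1$ and let $\eta\to0$. By Tychonoff's theorem we obtain a factorization $\ell(x)=\langle G_\ell,Z_x\rangle$. Hence $C$ is the set of all $x$ for which some $Z\succeq0$ satisfies the affine equations $\ell(x)=\langle G_\ell,Z\rangle$ for all $\ell$. ∎

## 2 Semidefinite representability of the generalized Jacobian

We construct affine functions that are nonnegative on $\mathcal J_3$ and that, magnified near one point of one orbit, converge to a polynomial which is not a sum of squares.

### 2.1 A nonnegative quartic

The following polynomial is of the same kind as the example of Choi and Lam [4], but it uses only monomials that $\mathcal J_3$ can produce. Put

$$p_0=(x^2-1)^2+y^4+16y^2+2z^2(x^2+y^2+3)-14\sqrt2\,xyz,$$

$$h=(x^2+y^2)(x^2+y^2+z^2).$$

**Lemma 2.1** *There are $\mu,\gamma>0$ such that $p=p_0+\mu$ is not a sum of squares and $p\ge\gamma h$ on $\mathbb R^3$.*

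**Proof.** Put $a=x^2$, $b=y^2$, $\alpha=a-3$ and $\beta=b-1$. The discriminant of $p_0$ with respect to $z$ is $-8$ times

$$\big((a-1)^2+b^2+16b\big)(a+b+3)-49ab=(a+3)(\alpha-2\beta)^2+b\,(5\alpha^2-3\alpha\beta+\beta^2).$$

The right-hand side is nonnegative, so $p_0\ge0$.

Suppose that $p_0=\sum s_k^2$. The $s_k$ have degree at most two, and they have no term in $z^2$ because $p_0$ has no term in $z^4$. The polynomial $p_0$ is invariant under changing the signs of any two variables. Averaging over these changes, we may assume that each $s_k$ lies in the span of one of

$$\{1,x^2,y^2\},\qquad\{x,yz\},\qquad\{y,xz\},\qquad\{z,xy\}.$$

Now $p_0$ vanishes at $(1,0,0)$ and at $(\sqrt3,1,\sqrt{3/2})$. Hence every $s_k$ of the second type is zero. Then $y^2z^2$ cannot occur in $p_0$, which is a contradiction. Sums of squares of degree at most four form a closed cone, so $p_0+\mu$ is not a sum of squares for small $\mu>0$.

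Finally, with $t=x^2+y^2$ we have $14\sqrt2|xyz|\le t(z^2+25)$. Therefore

$$p_0\ge\tfrac12t^2+tz^2-27t\ge\tfrac14h-729 .$$

Since $p\ge\mu$, we obtain $h\le4(1+729/\mu)\,p$. ∎

### 2.2 Affine functions on $\mathcal J_3$

There are eight patterns of order three. We name each by the positions of its ones on and above the diagonal. In this subsection the columns of $U\in O(3)$ are $u,v,w$, and subscripts denote their coordinates.

**Lemma 2.2** *Let $f$ be a function on the unit sphere of $\mathbb R^3$ given by a polynomial of degree at most two in $u_1^2,u_2^2,u_3^2$. For real $k_1,k_2,k_3$, put $g(u)=f(u)+\sum k_iu_i^2$ and $\tau=\sum k_i$. There is a self-adjoint operator $Q$ for which $\langle Q,V_{U,D}\rangle$ is given by the following table.*

| $D$ | value | $D$ | value |
|---|---|---|---|
| $\emptyset$ | $0$ | $\{11,12,22\}$ | $g(w)$ |
| $\{11\}$ | $f(u)$ | $\{11,12,13,22\}$ | $\tau-g(u)+f(v)$ |
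| $\{11,12\}$ | $g(w)-f(v)$ | all but $33$ | $\tau-f(w)$ |
| $\{11,12,13\}$ | $\tau-g(u)$ | all | $\tau$ |

**Proof.** For a unit vector $w$, let $R_w$ be the projector onto $\{A\in S^3\mid Aw=0\}$. For any self-adjoint $Q$, the table holds with

$$f_Q(u)=\langle uu^\top,Q[uu^\top]\rangle,\qquad g_Q(w)=\langle Q,R_w\rangle,\qquad\tau_Q=\mathrm{Tr}\,Q .$$

Since $R_w[A]=A-ww^\top A-Aww^\top+(w^\top Aw)ww^\top$, the function $g_Q-f_Q$ agrees on the sphere with a quadratic form.

Write $f(u)=\sum d_{ij}u_i^2u_j^2$ on the sphere, and define $Q$ by

$$\langle A,Q[A]\rangle=\sum_{i,j}d_{ij}A^{ii}A^{jj}+2\sum_{i<j}c_{ij}\big((A^{ij})^2-A^{ii}A^{jj}\big).$$

Then $f_Q=f$ for all $c_{ij}$. The form $g_Q-f_Q$ is diagonal, by invariance under sign changes of the coordinates. Its value at the $l$-th basis vector is $d_{ii}+d_{jj}+c_{ij}-d_{ll}$, where $\{i,j,l\}=\{1,2,3\}$. Choose $c_{ij}$ so that this equals $k_l$. Summing over $l$ gives $\tau=\sum d_{ii}+\sum c_{ij}=\mathrm{Tr}\,Q$. ∎

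The entries $(x,y,z)=(v_1,w_1,v_3)$ are analytic coordinates on $O(3)$ near $I$.

**Proposition 2.3** *For every small $\varepsilon>0$ there is an affine function $\ell_\varepsilon$, nonnegative on $\mathcal J_3$, such that $F_\varepsilon=\ell_\varepsilon(V_{U,\{11,12\}})$ satisfies, in these coordinates,*

$$\varepsilon^{-4}F_\varepsilon(\varepsilon x,\varepsilon y,\varepsilon z)\longrightarrow p(x,y,z)\quad\text{locally uniformly as }\varepsilon\downarrow0 .$$

**Proof.** Put $\sigma=7\varepsilon/\sqrt2$ and define on the sphere

$$\varphi(u)=(1+\sigma)u_1^4+2u_1^2u_3^2+2\sigma u_3^2+\varepsilon^2(6u_3^2-2u_1^2),$$

$$\psi(u)=(1-\sigma)u_1^4+2u_1^2u_2^2-2\sigma u_2^2+16\varepsilon^2u_1^2 .$$

Their sum is $(2+14\varepsilon^2)u_1^2-2\sigma u_2^2+(2\sigma+6\varepsilon^2)u_3^2$, and these coefficients add up to $b=2+20\varepsilon^2$. Let $a=\max\varphi$. Apply Lemma 2.2 with

$$f=a-\tfrac14-\varphi,\qquad g=a-\tfrac12+\psi,\qquad\tau=b-\tfrac34,$$

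and set $\ell_\varepsilon(V)=\langle Q,V\rangle+\frac14+(1+\mu)\varepsilon^4$. The values of $\langle Q,V_{U,D}\rangle+\frac14$ are:

| $D$ | value | $D$ | value |
|---|---|---|---|
| $\emptyset$ | $\frac14$ | $\{11,12,22\}$ | $a-\frac14+\psi(w)$ |
| $\{11\}$ | $a-\varphi(u)$ | $\{11,12,13,22\}$ | $b-\frac14-\psi(u)-\varphi(v)$ |
| $\{11,12\}$ | $\varphi(v)+\psi(w)$ | all but $33$ | $b-a-\frac14+\varphi(w)$ |
| $\{11,12,13\}$ | $b-a-\psi(u)$ | all | $b-\frac12$ |

*The patterns other than $\{11,12\}$.* At $\varepsilon=0$ we have $a=1$ and $b=2$, and both $\varphi(u)$ and $\psi(u)$ lie in $[0,2u_1^2-u_1^4]$. Since $u_1^2+v_1^2\le1$, this gives $\psi(u)+\varphi(v)\le\frac32$. The four values on the right are thus at least $\frac14$ at $\varepsilon=0$, and they remain positive for small $\varepsilon$.

The value at $\{11\}$ is nonnegative by the definition of $a$. For $\{11,12,13\}$, put $t=1-u_1^2$. Since $u_3^2\le t$,

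$$\varphi(u)\le1+\sigma-2\varepsilon^2+8\varepsilon^2t-(1-\sigma)t^2\le1+\sigma-2\varepsilon^2+O(\varepsilon^4).$$

For fixed $t$, the function $\psi$ is affine in $u_2^2\in[0,t]$. Its values at the two endpoints are

$$(1-\sigma)(1-t)^2+16\varepsilon^2(1-t)\quad\text{and}\quad1-\sigma-(1+\sigma)t^2+16\varepsilon^2(1-t),$$

so $\psi\le1-\sigma+16\varepsilon^2$. Hence $b-a-\psi(u)\ge6\varepsilon^2-O(\varepsilon^4)>0$.

*The pattern $\{11,12\}$.* Use the notation $x,y,z$ on all of $O(3)$, and put $\varrho=(x^2+y^2+z^2)^{1/2}$ and $\delta=w_2^2-z^2$. Changing the sign of $w$ does not change $V_{U,D}$, so we assume $w_3\ge0$. We have

$$F_\varepsilon=x^4+y^4+2x^2z^2+2y^2w_2^2+\sigma(x^4-y^4-2\delta)+\varepsilon^2(6z^2-2x^2+16y^2)+(1+\mu)\varepsilon^4,\tag{1}$$

or equivalently

$$F_\varepsilon=\varepsilon^4p(x/\varepsilon,y/\varepsilon,z/\varepsilon)+\sigma(x^4-y^4)+2y^2\delta-2\sigma(\delta-2xyz).\tag{2}$$

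Square the relation $v_2w_2=-(xy+zw_3)$ and use $\|v\|=\|w\|=1$. This gives

$$(1-x^2)\,\delta=2xyz\,w_3+x^2y^2+z^2(x^2-y^2).$$

For small $\varrho$ we deduce first that $w_2=O(\varrho)$, then that $w_3=1-O(\varrho^2)$, and finally that $\delta=2xyz+O(h)$. So (2) becomes

$$F_\varepsilon=\varepsilon^4p(x/\varepsilon,y/\varepsilon,z/\varepsilon)+O\big((\varrho+\varepsilon)h\big).\tag{3}$$

As $h$ is homogeneous of degree four, (3) gives the stated limit. By Lemma 2.1 the first term in (3) is at least $\gamma h$. Hence there is $\varrho_0>0$ such that $F_\varepsilon\ge0$ whenever $\varrho\le\varrho_0$ and $\varepsilon\le\varrho_0$.

It remains to treat $\varrho\ge\varrho_0$. Comparing the third row and the third column of $U$ gives $\delta=u_3^2-y^2$. Also $u_3^2\le1-u_1^2=x^2+y^2$, so $-y^2\le\delta\le x^2$. In particular $2y^2w_2^2\ge\frac12y^2w_2^2\ge\frac12y^2(z^2-y^2)$, and the first four terms of (1) add up to at least $h/4$. The other terms add up to at least $-O(\varepsilon)(x^2+y^2)$. Therefore

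$$F_\varepsilon\ge(x^2+y^2)\big(\varrho_0^2/4-O(\varepsilon)\big)\ge0$$

for small $\varepsilon$. Thus $\ell_\varepsilon$ is nonnegative on $\mathcal E_3$, and so on $\mathcal J_3$. ∎

### 2.3 The threshold

**Theorem 2.4 (Semidefinite representability)** *Let $X\in S^n$. The set $\partial_C\mathrm P(X)$ has a semidefinite lift if, and only if, $n_X\le2$.*

**Proof.** By Theorem 1.1 it suffices to consider the sets $\mathcal J_k$. For $k\le1$ we have a point or a segment.

For $k=2$, let $\mathcal H$ be the cone of positive semidefinite operators $Y$ on $S^2$ with $\mathrm{Tr}\,Y=\langle I,Y[I]\rangle$. It is a hyperplane section of a semidefinite cone, so its extreme rays have rank one. They are spanned by the operators $A\otimes A$ with $\|A\|^2=(\mathrm{tr}A)^2$, that is, with $\det A=0$. Hence $\mathcal H$ is generated by the operators $uu^\top\otimes uu^\top$. The set $\mathcal E_2$ consists of $0$, these operators for unit $u$, and the complementary projectors. Therefore

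$$\mathcal J_2=\{Y_1+t\,\mathrm{Id}-Y_2\mid Y_1,Y_2\in\mathcal H,\ \mathrm{Tr}\,Y_1\le1-t,\ \mathrm{Tr}\,Y_2\le t\},$$

which is a semidefinite lift.

Suppose that $\mathcal J_3$ has a lift, and take $Z$ from Lemma 1.3. The map $R(U)=Z(V_{U,\{11,12\}})^{1/2}$ is semialgebraic on $O(3)$, so it is analytic near some $U_1$. The set $\mathcal J_3$ is invariant under the linear action of $O(3)$ by conjugation. Consequently every affine $\ell\ge0$ on $\mathcal J_3$ satisfies

$$\ell(V_{U,\{11,12\}})=\|G^{1/2}R(U_1U)\|^2$$

for some $G\succeq0$. This is a sum of squares from the span of the entries of $R(U_1U)$, which are analytic near $U=I$. By Proposition 2.3 and Lemma 1.4, $p$ is a sum of squares. This contradicts Lemma 2.1.

Let $k>3$, and identify $S^3$ with the upper left block of $S^k$. The elements of $\mathcal J_k$ are positive semidefinite, so those with range in $S^3$ form a face. A projector $V_{U,D}$ belongs to this face exactly when the columns of $U$ indexed by the nonzero rows of $D$ lie in $\mathbb R^3\times\{0\}$. The face is thus a copy of $\mathcal J_3$, and $\mathcal J_k$ has no lift. ∎

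**Remark 2.5 (Where the obstruction lies)** The proof of Theorem 4.2 shows that $\mathrm{conv}\{uu^\top\otimes uu^\top\mid\|u\|=1\}$ is a face of $\mathcal J_k$. This is the Veronese orbitope of [16], and the cone over it is dual to the cone of nonnegative quartic forms. By [17] it has no lift for $k\ge4$. For $k=3$ it has one, by Hilbert's theorem on ternary quartics. The obstruction in order three comes from the next orbit, that of $\{11,12\}$. ∎

## 3 The generalized Jacobian along one direction

By the chain rule [6, Theorem 2.6.6], $\mathcal J_n[H]$ is the Clarke subdifferential at $0$ of the scalar function $X\mapsto\langle H,\mathrm P(X)\rangle$. It is a linear image of $\mathcal J_n$ of much smaller dimension, so the results of Section 2 say nothing about it. We first describe it without reference to bases or patterns. We then encode systems of quadratic equations in the single matrix $H$.

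### 3.1 Nilpotent products

The next proof uses the familiar construction of threshold graphs by adding dominating or isolated vertices [5].

**Lemma 3.1** *For $A,B\in S^n$, the product $AB$ is nilpotent if, and only if, some $V\in\mathcal E_n$ satisfies $V[A]=A$ and $V[B]=0$.*

**Proof.** The second condition says that, in some orthonormal basis, $A$ is supported on the ones of a pattern and $B$ on its zeros. According to the value of $D^{1n}$, a pattern has either a first row of ones or a last row of zeros. Deleting that row and the matching column leaves a pattern. Conversely, bordering a pattern in either way gives a pattern.

Suppose that the first row of $B$, or the last row of $A$, is zero. Let $A',B'$ be obtained by deleting that row and the matching column from both matrices. Then $AB$ is block triangular with diagonal blocks $0$ and $A'B'$. So $AB$ is nilpotent exactly when $A'B'$ is.

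The "if" part follows by induction on $n$. Conversely, if $AB$ is nilpotent, then $B$ or $A$ is singular. Take a unit vector of $\ker B$ as the first basis vector, or a unit vector of $\ker A$ as the last, and apply induction again. ∎

**Theorem 3.2 (Image of one direction)** *For every $H\in S^n$,*

$$\mathcal J_n[H]=\mathrm{conv}\{A\in S^n\mid A(H-A)\text{ is nilpotent}\},$$

*and the matrices in braces are exactly the extreme points.*

**Proof.** By Lemma 3.1, these matrices are the $V[H]$ with $V\in\mathcal E_n$. They lie on the sphere $\langle A,H-A\rangle=0$, so all of them are extreme. ∎

For example, when $H=I$ the extreme points are the orthogonal projectors, and $\mathcal J_n[I]=\{A\mid0\preceq A\preceq I\}$.

### 3.2 Encoding quadratic forms

Let $r\ge2$ and $B_1,\dots,B_s\in S^r$, with $\|B_i\|_{\rm op}\le1$. We place each $B_i$ at the end of a chain of its own length, so that different powers of one product detect different forms. Put

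$$k_i=r(s+rs^3)+i+rs\,i^2\quad(1\le i\le s),\qquad n=r\Big(1+2\sum_ik_i\Big).$$

For $1\le j\le r$ these integers satisfy

$$(j-1)k_s<jk_1,\qquad\text{and}\qquad k_{i_1}+\dots+k_{i_j}=jk_i\ \Longrightarrow\ i_1=\dots=i_j=i.\tag{4}$$

The inequality is immediate. For the implication, note that $|\sum_a(i_a-i)|<rs$. The equation therefore forces both $\sum_a i_a=ji$ and $\sum_a i_a^2=ji^2$, whence $\sum_a(i_a-i)^2=0$.

Split $\mathbb R^n$ into copies of $\mathbb R^r$, named $E_0$ and $E_{i,a}$ for $1\le i\le s$, $1\le a\le2k_i$. Define three matrices, each zero on the summands not mentioned:

- $M'$ exchanges $E_{i,2a-1}$ and $E_{i,2a}$ for $1\le a\le k_i$;
- $N'$ exchanges $E_{i,2a}$ and $E_{i,2a+1}$ for $1\le a<k_i$, and acts as $B_i$ on $E_{i,2k_i}$;
- $T$ sends a vector of $E_0$ to the sum of its copies in $E_{1,1},\dots,E_{s,1}$.

For a parameter $\omega\ge1$, put

$$M=\omega^3M',\qquad N=\omega^3N'+\omega^4(T+T^\top).$$

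We write $A_0\in S^r$ for the block of $A\in S^n$ on $E_0$, and $\widehat Y\in S^n$ for the extension by zero of a block $Y\in S^r$.

**Lemma 3.3**

**a)** *If $\Pi\in S^r$ is an orthogonal projector with $\Pi B_i\Pi=0$ for all $i$, then $(M+\widehat\Pi)N$ is nilpotent.*

**b)** *Let $\rho\ge1$ and $\omega\ge8n\rho$. Let $A,B\in S^n$ satisfy $\|A-M\|\le\rho$ and $\|B-N\|\le\rho$, and suppose that $AB$ is nilpotent. Then*

$$\big|\mathrm{tr}\,(A_0B_i)^j\big|\le(4n\rho)^{j+2}/\omega\qquad(1\le i\le s,\ 1\le j\le r).$$

**Proof.** Call an alternating product of $l\ge0$ factors $M$ and $N$ a *word* of length $l$. We first describe the words.

Apply $M',N',M',\dots$ successively to $E_{i,1}$. This moves it along the chain to $E_{i,2k_i}$, multiplies it by $B_i$, and brings it back to $E_{i,1}$ after $4k_i-1$ steps. The next step annihilates it. Every alternating walk in the $i$-th chain is a part of this one. Moreover $TM'=0$ and $M'T^\top=0$. So, when a word is expanded, $T$ can come only from its last factor and $T^\top$ only from its first. Since $\|M'\|_{\rm op},\|N'\|_{\rm op}\le1$ and $\|T\|_{\rm op}=\sqrt s$, a word $W$ of length $l$ satisfies

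$$W=0\ \text{ if }l>4k_s+1,\qquad\big\|\omega^{-3l-2}W-W_*\big\|_{\rm op}\le3\sqrt s/\omega.\tag{5}$$

Here $W_*=\widehat B_i$ if $l=4k_i+1$ and $W$ begins and ends with $N$, and $W_*=0$ in all other cases. For $l\ge1$, the block of $W$ on $E_0$ is exactly that of $\omega^{3l+2}W_*$. By (5), $MN$ is nilpotent.

**a)** We have $\widehat\Pi W\widehat\Pi=0$ for every word of positive length. On expanding, we see that all powers of $(M+\widehat\Pi)N$ have trace zero.

**b)** Put $m=j(2k_i+1)\le n$. Expand $0=\mathrm{tr}\,(AB)^m$ by writing $A=M+(A-M)$ and $B=N+(B-N)$. The term without differences is $\mathrm{tr}\,(MN)^m=0$. There are at most $(2n)^q$ terms with $q\ge1$ differences. Each has the form

$$\mathrm{tr}(\Delta_1W_1\cdots\Delta_qW_q),\qquad\Delta_a\in\{A-M,\,B-N\},$$

where the lengths $l_a$ of the words satisfy $\sum_a(l_a+1)=2m=j(4k_i+2)$. If $q<j$, then (4) and (5) show that one of the words vanishes. If $q\ge j$, the term equals

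$$\omega^{6m-q}\,\mathrm{tr}(\Delta_1\widetilde W_1\cdots\Delta_q\widetilde W_q),\qquad\widetilde W_a=\omega^{-3l_a-2}W_a,\quad\|\widetilde W_a\|_{\rm op}\le2 .$$

Divide the expansion by $\omega^{6m-j}$. The terms with $q>j$ then contribute at most

$$\sum_{q>j}n(4n\rho)^q\omega^{j-q}\le2n(4n\rho)^{j+1}/\omega$$

in absolute value. In the terms with $q=j$, replace each $\widetilde W_a$ by $(W_a)_*$. By (5), the total error is at most $\frac32nj\sqrt s\,(4n\rho)^j/\omega\le\frac32n^2(4n\rho)^j/\omega$.

A term survives this replacement only if every word begins and ends with $N$ and has length $4k_{i_a}+1$ for some $i_a$. Then every $\Delta_a$ is $A-M$, and $\sum_ak_{i_a}=jk_i$. By (4), all $i_a$ equal $i$. There are exactly $2k_i+1$ such terms, each equal to $\mathrm{tr}\,(A_0B_i)^j$. Adding the two error bounds proves the claim. ∎

Now define two matrices and an affine function on $S^n$:

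$$H=M+\widehat I+N,\qquad K=M+\widehat I-N,\qquad c(A)=\|M+\widehat I\|^2-\langle K,A\rangle.\tag{6}$$

**Proposition 3.4**

**a)** *If $\Pi$ is as in Lemma 3.3 a), then $A=M+\widehat\Pi$ lies in $\mathcal J_n[H]$, with $A_0=\Pi$ and $c(A)=r-\mathrm{rank}\,\Pi$.*

**b)** *If $A$ is an extreme point of $\mathcal J_n[H]$, there are $Y,Y'\in S^r$ with*

$$A_0=Y+Y',\qquad c(A)\ge\|I-Y\|^2+\|Y'\|^2 .$$

*Moreover, whenever $\rho\ge\sqrt r+\sqrt{c(A)}$ and $\omega\ge8n\rho$, we have $|\mathrm{tr}\,(YB_i)^j|\le(4n\rho)^{j+2}/\omega$ for all $i\le s$ and $j\le r$.*

**Proof.** **a)** Since $A(\widehat I-\widehat\Pi)=0$, the product $A(H-A)$ equals $AN$ and is nilpotent. Theorem 3.2 gives $A\in\mathcal J_n[H]$. The value of $c(A)$ follows from $\langle A,N\rangle=0$ and $M_0=0$.

**b)** Write $A=V[H]$ with $V\in\mathcal E_n$, and put $M_1=M+\widehat I$. As $V$ is an orthogonal projector,

$$c(A)=\|M_1-V[M_1]\|^2+\|V[N]\|^2 .$$

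Let $Y$ and $Y'$ be the blocks of $V[M_1]$ and $V[N]$ on $E_0$. The first assertions follow. The matrices $V[M_1]$ and $N-V[N]$ are within $\rho$ of $M$ and $N$ respectively, and their product is nilpotent by Lemma 3.1. Apply Lemma 3.3 b). ∎

### 3.3 Computational complexity

**Theorem 3.5 (NP-hardness)** *With $n$ part of the input, the following problems are NP-hard under polynomial-time Turing reductions.*

(i) *Given integer matrices $H,K\in S^n$, compute $\max\{\langle K,V[H]\rangle\mid V\in\partial_C\mathrm P(0)\}$ within an additive error of $\frac14$. This holds even when the entries are bounded by a fixed polynomial in $n$.*

(ii) *Given rational $H,A\in S^n$, decide whether $A\in\partial_C\mathrm P(0)[H]$.*

(iii) *Given a rational self-adjoint operator $V$ on $S^n$, decide whether $V\in\partial_C\mathrm P(0)$.*

**Proof.** Take a graph with $r$ vertices and $s\ge1$ edges, and let $\nu$ be the least size of a vertex cover. Computing $\nu$ is NP-hard [12]. If the $i$-th edge is $\{a,b\}$, put $B_i=e_ae_b^\top+e_be_a^\top$. Form (6) with

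$$\rho=2r,\qquad\omega=64r^2(4n\rho)^4 .$$

The order $n$ is polynomial in $r$, and the entries of $H$ and $K$ are integers bounded by a polynomial in $n$. We claim that

$$\nu-\tfrac14\le\min\{c(A)\mid A\in\mathcal J_n[H]\}\le\nu.\tag{7}$$

For the upper bound, apply Proposition 3.4 a) to the coordinate projector onto the complement of a smallest vertex cover.

For the lower bound, let $A$ be an extreme point attaining the minimum. Then $c(A)\le r$, so Proposition 3.4 b) applies. With $\eta=1/(64r^2)$, the cases $j=1,2$ give, for every edge $\{a,b\}$,

$$2|Y^{ab}|\le\eta,\qquad2\big|Y^{aa}Y^{bb}+(Y^{ab})^2\big|\le\eta .$$

Hence $|Y^{aa}Y^{bb}|\le\eta$, and the vertices $a$ with $|Y^{aa}|\le1/(8r)$ form a vertex cover. Therefore

$$c(A)\ge\|I-Y\|^2\ge\nu\Big(1-\frac1{8r}\Big)^2\ge\nu-\frac14 .$$

This proves (7). An answer to (i) thus determines the integer $\nu$.

For a convex body with a given inner ball and a given outer ball, approximate linear optimization reduces in polynomial time to membership. This is the theorem of Yudin and Nemirovskii, see [11, Section 4.3]. Lemma 1.2 supplies inner balls for $\mathcal J_n[H]$ and $\mathcal J_n$, and these sets are bounded in norm by $\|H\|$ and $n$. So (i) reduces to each of (ii) and (iii). ∎

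**Corollary 3.6 (Clarke stationarity)** *For $A,B\in S^n$, let $f(X)=\langle A,\mathrm P(-X)\rangle+\langle B,\mathrm P(X)\rangle$. The origin is a local minimizer of $f$ if, and only if, $A,B\succeq0$. For rational $A,B$, deciding whether $0\in\partial_Cf(0)$ is NP-hard in the sense of Theorem 3.5.*

**Proof.** If $A,B\succeq0$, then $f\ge0$. For the converse, evaluate $f$ at $\pm uu^\top$. Since $f(X)=\langle A+B,\mathrm P(X)\rangle-\langle A,X\rangle$, stationarity means $A\in\mathcal J_n[A+B]$. ∎

**Remark 3.7** For the nonnegative orthant, the same stationarity test reads $a_ib_i\ge0$ for all $i$. For the semidefinite cone, Theorem 3.2 shows that the extreme points of $\mathcal J_n[H]$ can still be recognized in polynomial time. The difficulty is created by the convex hull. ∎

## 4 Universality

One may ask whether other cones could describe the generalized Jacobian where semidefinite cones fail. We show that cones providing lifts for all the sets $\mathcal J_n$ would provide lifts for all compact convex semialgebraic sets. We then prove an approximate version of this universality for the sets $\mathcal J_n[H]$.

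### 4.1 Faces of the generalized Jacobian

**Lemma 4.1** *Every nonempty compact convex semialgebraic set $C$ is a linear image of a set*

$$\mathcal K=\mathrm{conv}\{uu^\top\mid u\in\mathbb R^r,\ \|u\|=1,\ u^\top B_iu=0\ \text{ for }1\le i\le s\},\tag{8}$$

*where $r\ge2$, $\|B_i\|_{\rm op}\le1$ and $B_1=\mathrm{Diag}(-1,1,\dots,1)$.*

**Proof.** By the finiteness theorem [1, Theorem 2.7.2], $C$ is a finite union of sets defined by weak polynomial inequalities. Replacing each inequality $q(x)\ge0$ by an equation $q(x)=y^2$ exhibits $C$ as a projection of a compact real algebraic set. Introduce variables for monomials, so that all equations have degree at most two. Scale the resulting set into the unit ball, and add one variable to place it on the unit sphere. Thus $C$ is a linear image of a set $\mathcal Z\subset\mathbb R^{r-1}$ defined by $\|z\|^2=1$ and by further equations of degree at most two.

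Homogenize these equations to quadratic forms $B_1,\dots,B_s$, and scale them. Their common unit zeros are $u=\pm(1,z)/\sqrt2$ with $z\in\mathcal Z$, and $z$ is a linear function of $uu^\top$. ∎

**Theorem 4.2 (Universality)** *Every nonempty compact convex semialgebraic set is a linear image of a face of $\mathcal J_r$, for some $r$.*

**Proof.** For $V=V_{U,D}$, the number $\mathrm{Tr}\,V-\langle I,V[I]\rangle$ counts the ones of $D$ above the diagonal. Its vanishing defines a face of $\mathcal J_r$, whose extreme points are $0$ and the operators $uu^\top\otimes uu^\top$ with $\|u\|=1$. The equation $\mathrm{Tr}\,V=1$ defines a smaller face, which excludes $0$. The equations $\langle B_i,V[B_i]\rangle=0$ define a face of that one, which retains the $u$ with $u^\top B_iu=0$ for all $i$. The map $V\mapsto V[I]$ sends this last face onto the set (8). ∎

### 4.2 Sections along one direction

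**Theorem 4.3** *Let $C$ be a nonempty compact convex semialgebraic set. There is an order $n$ with the following property. For every $\eta>0$ there is $H\in S^n$ such that a linear image of a hyperplane section of $\mathcal J_n[H]$ contains $C$ and lies within distance $\eta$ of $C$.*

**Proof.** It suffices to treat the set $\mathcal K$ in (8). Apply the construction of Section 3.2 to $B_1,\dots,B_s$. The order $n$ does not depend on $\omega$. By Proposition 3.4 a), the convex set

$$\mathcal K_\omega=\{A_0\mid A\in\mathcal J_n[H],\ c(A)=r-1\}$$

contains $\mathcal K$. We show that it lies within distance $\eta$ of $\mathcal K$ for large $\omega$.

Let $\mathcal Y$ be the closed set of $Y\in S^r$ for which every $YB_i$ is nilpotent, and put

$$e(Y,Y')=\|I-Y\|^2+\|Y'\|^2-(r-1).$$

Take $Y\in\mathcal Y$. By Lemma 3.1, in some orthonormal basis $Y$ is supported on the ones of a pattern $D$ and $B_1$ on its zeros. The form $B_1$ vanishes on no two-dimensional subspace, so $D^{22}=0$. Hence the form $Y$ vanishes on a hyperplane, and $Y$ has at most one positive eigenvalue. It follows that $e\ge0$ on $\mathcal Y\times S^r$. Equality forces $Y'=0$ and $Y=uu^\top$ with $\|u\|=1$. In that case $u^\top B_iu=\mathrm{tr}(YB_i)=0$ for all $i$, so $Y+Y'\in\mathcal K$.

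Since $e$ grows quadratically, compactness gives $L\ge1$ such that

$$\mathrm{dist}(Y+Y',\mathcal K)<\eta+L\,e(Y,Y')\qquad\text{on }\mathcal Y\times S^r .$$

Let $\Omega$ be the set of pairs in $S^r\times S^r$ that violate this inequality. It is compact and disjoint from $\mathcal Y\times S^r$. So there is $\theta>0$ with $\max_{i\le s,\,j\le r}|\mathrm{tr}\,(YB_i)^j|\ge\theta$ on $\Omega$. None of $L,\Omega,\theta$ depends on $\omega$.

We claim that, for large $\omega$, every extreme point $A$ of $\mathcal J_n[H]$ satisfies

$$\mathrm{dist}(A_0,\mathcal K)\le\eta+L\big(c(A)-r+1\big).\tag{9}$$

If $A$ violates (9), the pair $(Y,Y')$ from Proposition 3.4 b) lies in $\Omega$. Then $A_0=Y+Y'$ is bounded independently of $\omega$. So is $c(A)$, because (9) fails. We may therefore use a fixed $\rho$ in Proposition 3.4 b), and we obtain $\theta\le(4n\rho)^{r+2}/\omega$. This is false for large $\omega$, which proves the claim.

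The left side of (9) is convex in $A$ and the right side is affine. Hence (9) holds on all of $\mathcal J_n[H]$. Taking $c(A)=r-1$ completes the proof. ∎

**Corollary 4.4** *There is an order $n$ such that, for every $d$, some $H\in S^n$ gives a set $\partial_C\mathrm P(0)[H]$ with no semidefinite lift of size $d$.*

**Proof.** Take $n$ from Theorem 4.3 for the compact convex semialgebraic set $C=\mathcal J_3$. If all the sets $\mathcal J_n[H]$ had lifts of size $d$, Lemma 1.5 would give a lift of $\mathcal J_3$. This contradicts Theorem 2.4. ∎

**Remark 4.5** Corollary 4.4 excludes any semidefinite description of these Clarke subdifferentials whose size depends only on the order. It does not decide whether one particular set $\mathcal J_n[H]$ can fail to have a lift of any size. ∎
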